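# Robust Subspace Tracking with Missing Data and Outliers: From Stationary Points to Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust subspace tracking fits a low-dimensional subspace to a stream of incomplete and corrupted vectors. Without a model for the data, the guarantees for PETRELS-ADMM and related algorithms reach only a stationary point of the expected loss, which may be far from optimal. This report proves a global guarantee for PETRELS-ADMM with restarts and rank-one corrections. It holds from every initial point, for arbitrary masks and outliers, and the memory remains $O(nr^2)$ for $r$ columns in dimension $n$. Almost surely, all limit points are stationary, and their loss per observed entry is within $O(1/r)$ of the minimum over bases with any number of columns. This order is sharp. When the dual certificate of the problem has a spectral margin, the algorithm reaches the exact global minimum once $r$ exceeds a threshold that depends on the margin and not on $n$. Both statements come with polynomial rates.

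**Index Terms**

Robust subspace tracking, missing data, outliers, global optimality, max-norm, Grothendieck inequality.

## I. Introduction

In robust subspace tracking (RST), vectors in $\mathbb R^n$ arrive one at a time, with some entries missing and others grossly wrong. The task is to maintain a basis $U\in\mathbb R^{n\times r}$ that explains them without storing the past.

Thanh, Dung, Trung and Abed-Meraim [1] proposed PETRELS-ADMM, which alternates outlier estimation with row-wise recursive least squares. Their main theorem asserts convergence to a stationary point of the expected loss. That loss is nonconvex, and a perfectly conditioned stationary point can fit the data no better than the zero matrix (Section V-A). We ask how close a tracker can get to the global minimum.

### A. Related Works

The analysis in [1] follows the surrogate method of Mairal et al. [2], also used for online robust PCA [3] and online max-norm decomposition [4]. Lyu [5] proved a stationarity rate of $t^{-1/4}$, up to logarithms, for the expected loss. His result covers Markovian data and improves under an interiority condition. Global conclusions for nuclear-norm trackers [3], [6] need further conditions on the rank or on the limiting residual. Subspace recovery theorems such as [7] need a generative model, incoherence, and limits on the missing and corrupted entries.

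The closest global results concern batch semidefinite programs (SDPs). Montanari [8] and Mei et al. [9] proved Grothendieck-type inequalities for local optima. By [9], rank-$r$ local optima of a MaxCut-type SDP have relative gap $O(1/r)$; see [10] for a further class of SDPs. Exact optimality is known for rank-deficient local optima [11], for synchronization SDPs with a well-conditioned certificate [12], [13], and for overparameterized strongly convex problems [14]. These results do not cover the RST loss, which is nonlinear, may be nonsmooth, and is accessible only through samples.

An error of order $1/r$ can also be obtained offline, by solving the convex max-norm problem [15] and applying a random projection. That argument says nothing about the local minima of the RST loss or the limit points of a tracker.

TABLE I: Scope of the guarantees

| Work | Streaming | Setting | Conclusion |
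|---|---|---|---|
| [1], [4] | yes | bounded data | stationarity |
| [5] | yes | smooth loss | stationarity, with a rate |
| [7] | yes | generative model | subspace recovery |
| [9] | no | linear SDP | gap $O(1/r)$ |
| [12], [13] | no | linear SDP with a margin | exact optimum |
| This report | yes | any integrable data | stationarity and gap $O(1/r)$; exact optimum with a margin |

### B. Contributions

- We bound the global gap of the RST loss by the *smallest eigenvalue* of an observable $r\times r$ matrix, up to a curvature term (Lemma 2). This gives both the $O(1/r)$ bound and, under a margin, exact optimality.
- We turn this inequality into a one-pass algorithm with almost sure convergence and a last-iterate rate (Theorem 1). We do not assume bounded data, bounded outliers, well-conditioned iterates or unique coefficients.

Several ingredients are borrowed. Testing curvature against an optimal factor, and mixing descent steps with eigenvector steps, come from [9]. Playing a certificate's spectral gap against second-order optimality follows [12], [13]. Finding negative curvature by Oja's rule and moving with a random sign follows [16], and our analysis of that rule uses the moment method of [17]. We do not claim to improve the known stationarity rates.

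### C. Report organization

Section II formulates the problem and Section III gives the algorithm. Section IV states the results, Section V gives examples, and Section VI concludes. The Appendix contains the full proofs.

### D. Notations

We write $u_i^T$ for row $i$ of $U$, $e_l$ for a coordinate vector, and $a_+=\max(a,0)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is spectral. The positive constants $c,C$ depend only on the penalty $\rho$ and may change between lines.

## II. Problem Formulation

### A. Robust Subspace Tracking

A sample $z=(\Omega,x)$ consists of a nonempty set $\Omega\subseteq\{1,\dots,n\}$ and the entries $x_i$, $i\in\Omega$. Let $P$ be the diagonal mask of $\Omega$, and put
$$m=\mathbb E|\Omega|,\qquad p_i=\mathbb P(i\in\Omega).$$
We delete rows with $p_i=0$. For $\rho>0$, the loss and the expected loss are
$$\ell(U,z)=\min_{\|w\|\le1,\ s}\|P(Uw+s-x)\|^2+\rho\|s\|_1,\qquad f(U)=\mathbb E\,\ell(U,z).\tag{1}$$
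Eliminating $s$ gives $\ell(U,z)=\min_{\|w\|\le1}\mathcal L(U,w,z)$, where
$$\mathcal L(U,w,z)=\sum_{i\in\Omega}h(x_i-u_i^Tw),\qquad h(e)=\begin{cases}e^2,&|e|\le\rho/2,\\ \rho|e|-\rho^2/4,&|e|>\rho/2.\end{cases}$$

Let $\mathcal U_d$ be the set of $n\times d$ matrices whose rows have norm at most one. The algorithm works in $\mathcal U=\mathcal U_r$, and $\Pi$ denotes projection onto this set. Our benchmark is
$$f^\star=\inf_{d\ge1}\min_{V\in\mathcal U_d}f(V)\ \le\ \min_{U\in\mathcal U}f(U).$$
The infimum is attained at $d=n$, since the rows of any $V$ span at most $n$ dimensions.

### B. Discussion

The row constraint is that of [1]. We bound the coefficients by a Euclidean ball, as in [4], whereas [1] uses coordinatewise bounds. The losses agree when these bounds are inactive. A ball of radius $\omega$ reduces to (1) after dividing $x$ and $\rho$ by $\omega$.

Since $f$ may be nonsmooth, let $\partial f(U)$ be the set of matrices $G$ such that
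$$f(U')\le f(U)+\langle G,U'-U\rangle+\|U'-U\|^2\quad\text{for all }U'\in\mathbb R^{n\times r}.\tag{2}$$
The function $f-\|\cdot\|^2$ is concave (Proposition 2). Thus $\partial f$ is the Clarke subdifferential, and equals $\{\nabla f\}$ wherever the gradient exists. We call $U\in\mathcal U$ *stationary* if $U=\Pi(U-G)$ for some $G\in\partial f(U)$.

### C. Assumptions

(A-1) The samples are i.i.d., and $\mathbb E\sum_{i\in\Omega}|x_i|<\infty$. Within a sample, the mask, signal, noise and outliers may depend on each other arbitrarily.

(A-2) Convex subproblems are solved exactly, as in the analysis of [1]. The solver for (1) returns a minimizer $w=w(U,z)$ that is measurable in $(U,z)$.

## III. Proposed Corrected PETRELS-ADMM Algorithm

Time is divided into rounds. Round $k\ge1$ starts at $U^{(k)}$ and reads
$$N_k=3\lceil k\log^3(k+2)\rceil$$
new samples. We write $U_t$ for the estimate after $t$ samples in total.

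**Algorithm 1.** Start from any $U^{(1)}\in\mathcal U$. In each round, draw an independent $J$ with $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$.

- If $J=0$, run a tracking round.
- If $J\ge1$, run a correction round with tolerance $\varepsilon_J=2^{1-J}/r$.

Within a round we write $N=N_k$ and index the samples from one.

### A. PETRELS-ADMM for Tracking

Let $U_0$ be the estimate at the start of the round. For $j=1,\dots,N$, compute $(w_j,s_j)$ from (1) at $(U_{j-1},z_j)$, and set
$$U_j=\operatorname*{argmin}_{U\in\mathcal U}\ \sum_{l\le j}\|P_l(Uw_l+s_l-x_l)\|^2+12N\|U-U_0\|^2.\tag{3}$$
This is the surrogate minimization of [1] without forgetting, with the recursive least squares matrices initialized at $12NI$. It separates over rows and stores one $r\times r$ matrix and one $r$-vector for each.

### B. Rank-One Correction

Fix $U$ and a sample, and let $w=w(U,z)$. For $i\in\Omega$, put $a_i=u_i^Tw$, $\psi_i=h'(x_i-a_i)$, and
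$$S_i=(w-a_iu_i)(w-a_iu_i)^T+(u_i-a_iw)(u_i-a_iw)^T+\tfrac54|\psi_i|(u_iu_i^T+ww^T).\tag{4}$$
Set $\psi_i=0$ for $i\notin\Omega$, and define
$$G(U)=-\mathbb E\,\psi w^T,\qquad S(U)=\mathbb E\sum_{i\in\Omega}S_i.$$

Let $g\in\mathbb R^r$ be a unit vector and $\varepsilon\in(0,1]$. Put $d_i=\psi_ia_i/2+g^TS_ig$ for $i\in\Omega$ and $d_i=0$ otherwise. Define
$$H=\sum_{i\in\Omega}d_i+\varepsilon|\Omega|,\qquad B(z)=\frac{\psi\psi^T}{4H}-\operatorname{diag}(d),\qquad B=\mathbb E B(z).$$
Proposition 2 gives $H\ge\varepsilon|\Omega|$. The matrix $B(z)$ is only applied to vectors and is never stored. We use the constants
$$L=3(1+\rho)^2/\varepsilon,\qquad K=2(1+\rho)^5/\varepsilon^4,$$
and the maps
$$T_\theta(u)=\frac{u+\theta\,(g-(g^Tu)u)}{\sqrt{1+\theta^2(1-(g^Tu)^2)}},\qquad\theta\in\mathbb R.$$
Each $T_\theta$ preserves the unit ball (Proposition 3).

**Algorithm 2 (correction round).** Hold $U$ fixed and read three batches of $b=N/3$ samples.

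1. Let $\widehat S$ be the average of $\sum_{i\in\Omega}S_i$ over the first batch. Let $g$ be a unit eigenvector for its smallest eigenvalue.
2. Draw $v_0$ uniformly from $\{\pm n^{-1/2}\}^n$ and put $\eta=1/(2L\sqrt b)$. On the second batch, obtain $v_j$ by normalizing $(I+\eta B(z_j))v_{j-1}$. Keep as $v$ one of $v_0,\dots,v_{b-1}$, with the index drawn uniformly in advance.
3. Let $\widehat q$ be the average of $v^TB(z)v$ over the third batch, and put $\tau=\sqrt{\widehat q_+/(2K)}$.
4. Draw one uniform sign, and replace each $u_i$ by $T_{\pm\tau v(i)}(u_i)$.

Step 4 rescales the rows of $U$ and adds a rank-one matrix. The total memory is $O(nr^2)$.

## IV. Theoretical Analysis

We measure stationarity by
$$\chi(U)^2=\inf_\mu\Big\{\int\|U'-U\|^2d\mu(U')+\Big\|U-\Pi\Big(U-\int G\,d\mu\Big)\Big\|^2\Big\},$$
where $\mu$ ranges over finitely supported probability measures on $\mathcal U$. If $G$ is $\beta$-Lipschitz, the usual residual $\|U-\Pi(U-G(U))\|$ is at most $(1+\beta)\chi(U)$.

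To define the margin, consider a *pair* $(V,y)$, where $V\in\mathcal U_d$ and $y(z)$ is measurable with $\|y\|\le1$. The pair is *optimal* if $\mathbb E\mathcal L(V,y,z)=f^\star$. Put $a_i^\star=v_i^Ty$ and $\psi_i^\star=h'(x_i-a_i^\star)$ for $i\in\Omega$, with $\psi_i^\star=0$ otherwise. The multipliers of the row and coefficient constraints are
$$D_i=\mathbb E\,\psi_i^\star a_i^\star,\qquad\Lambda(z)=\sum_{i\in\Omega}\psi_i^\star a_i^\star.$$
The *certificate* is the quadratic form
$$\mathcal Q(\theta,\varphi)=\tfrac12\sum_iD_i\theta_i^2+\tfrac12\mathbb E\,\Lambda\varphi^2-\mathbb E\,\varphi\,\theta^T\psi^\star$$
on the Hilbert space of $\theta\in\mathbb R^n$ and square-integrable $\varphi(z)$, with norm
$$\|(\theta,\varphi)\|_\circ^2=\mathbb E\sum_{i\in\Omega}(\theta_i^2+\varphi^2).$$
Fix any optimal pair. Let $\sigma_r$ be the infimum of the sum of $\mathcal Q$ over $r$ orthonormal elements. In finite dimension, this is the sum of its $r$ smallest eigenvalues.

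**Theorem 1.** *(Global convergence): Under (A-1) and (A-2), Algorithm 1 has the following properties from every initial point.*

*(a) Almost surely, $f(U_t)$ converges to a limit $f_\infty$, and every limit point of $(U_t)$ is stationary.*

*(b) Almost surely,*
$$f_\infty-f^\star\ \le\ 2\liminf_{k\to\infty}\lambda_{\min}(S(U^{(k)}))\ \le\ \frac{\min\{(4+5\rho)m,\ 9m+5f_\infty\}}{r}.$$

*(c) If $\sigma_r\ge16+5\rho$, then $f_\infty=f^\star$ almost surely. Every limit point is then a global minimizer.*

*(d) Put $\Delta=0$ in case (c), and $\Delta=(4+5\rho)m/r$ otherwise. Let $R_t=t^{-1/4}\log^{3/4}(t+2)$. For all $t\ge1$ and $\varepsilon\in(0,1/r]$,*
$$\mathbb Ef(U_t)-f^\star\le\Delta+2\varepsilon m+Cn^{3/2}\varepsilon^{-5/2}R_t,\qquad\min_{0\le j\le t}\mathbb E\chi(U_j)\le C\sqrt n\,R_t.$$

*Proof Sketch.* Tracking rounds decrease $f$ unless $\chi$ is small. Correction rounds decrease it unless $f-f^\star$ is at most about $2\lambda_{\min}(S)$. The sampling errors are summable, so both conditions hold in the limit. A trace bound gives (b), and Lemma 4 gives (c). The full proof is in Appendix F. □

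**Lemma 1.** *(Tracking round): Condition on the starting point $U_0$ of a tracking round, and put*
$$\delta^2=\frac1N\sum_{j<N}\|U_j-U_0\|^2+\|U_N-U_0\|^2,\qquad\zeta=\frac{Cn\log N}{N}.$$
*Then $\mathbb Ef(U_j)\le f(U_0)+\zeta$ for all $j\le N$. Moreover,*
$$\mathbb Ef(U_N)\le f(U_0)-\mathbb E\delta^2-c\chi(U_0)^2+\zeta,\qquad\max_{j\le N}\|U_j-U_0\|^3\le C\sqrt n\,\delta^2.$$

The next lemma connects local curvature with the global gap. It holds at every point, stationary or not.

**Lemma 2.** *(A global gap forces negative curvature): Let $U\in\mathcal U$, $\varepsilon\in(0,1]$ and $\tau\ge0$, and let $g,v$ be unit vectors. If $U^\pm$ has rows $T_{\pm\tau v(i)}(u_i)$, then*
$$\tfrac12\big(f(U^+)+f(U^-)\big)\le f(U)-\tau^2v^TBv+K\tau^4,\tag{5}$$
$$n\lambda_{\max}(B)\ge f(U)-f^\star-2g^TS(U)g-\varepsilon m.\tag{6}$$

**Lemma 3.** *(Correction round): Let*
$$\Gamma(U,\varepsilon)=\big(f(U)-f^\star-2\lambda_{\min}(S(U))-\varepsilon m\big)_+.$$
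*A correction round started at $U$ with tolerance $\varepsilon$ returns $U'$ satisfying*
$$\mathbb Ef(U')\le f(U)-c\varepsilon^4\Gamma(U,\varepsilon)^2/n^2+Cn/N.$$

**Proposition 1.** *(Optimality certificate): A pair is optimal if and only if all $D_i\ge0$, $\Lambda\ge0$ almost surely, and $\mathcal Q\ge0$.*

**Lemma 4.** *(The gap bounds itself): If $\sigma_r\ge16+5\rho$, then every $U\in\mathcal U$ satisfies*
$$2\lambda_{\min}(S(U))\le\tfrac12\big(f(U)-f^\star\big).$$

**Corollary 1.** *Every local minimizer $U$ of $f$ on $\mathcal U$ satisfies*
$$f(U)-f^\star\le2\lambda_{\min}(S(U))\le(4+5\rho)m/r.$$
*If $\sigma_r\ge16+5\rho$, every local minimizer is global.*

*Proof.* Letting $\tau\to0$ in (5) gives $\lambda_{\max}(B)\le0$. In (6), take a bottom eigenvector of $S(U)$ and let $\varepsilon\to0$. Then apply Proposition 2(iv) and Lemma 4. □

The margin condition holds at a rank independent of $n$ when the masks are dense and the constraints bind uniformly. No low-rank model is needed.

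**Corollary 2.** *Suppose $|\Omega|\ge pn$ almost surely, with $p>0$. Suppose that, for some $\gamma>0$, an optimal pair has $D_i\ge\gamma p_i$ for all $i$ and $\Lambda\ge\gamma|\Omega|$ almost surely. Then $f(U_t)\to f^\star$ almost surely whenever*
$$r\ge\max\Big\{\frac{8\rho^2}{p\gamma^2},\ \frac{64+20\rho}{\gamma}\Big\}.$$

*Proof.* The first two terms of $\mathcal Q$ total at least $\frac\gamma2\|(\theta,\varphi)\|_\circ^2$. The third is the quadratic form of a self-adjoint operator whose squared Hilbert–Schmidt norm is
$$\frac12\sum_i\mathbb E\frac{(\psi_i^\star)^2}{p_i|\Omega|}\le\frac{\rho^2}{2p}.$$
By Cauchy–Schwarz, $\sigma_r\ge\gamma r/2-\rho\sqrt{r/(2p)}\ge\gamma r/4\ge16+5\rho$. □

## V. Examples

### A. Stationarity Gives No Global Bound

Take $n=2r$, full masks and $x=\pm(1,\dots,1)^T$. One column fits the data exactly, so $f^\star=0$.

Let $U$ have rows $\pm e_1,\dots,\pm e_r$. Its condition number is one. Since its columns sum to zero, $w=0$ is optimal, and $0\in\partial f(U)$. Thus $U$ is stationary, but $f(U)=f(0)=mh(1)$ for every $r$.

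### B. The Order $m/r$ Is Sharp

Split the coordinates into $2r$ equal blocks. Let $x$ be the indicator of a uniformly random block, fully observed. The matrix of block indicators shows that $f^\star=0$.

These indicators are orthogonal, with squared norm $n/(2r)$. Their mean squared distance from any $r$-dimensional subspace is therefore at least $n/(4r)$. All residuals lie in $[-2,2]$, where $h(e)\ge\min(1,\rho/4)e^2$. Hence every $U\in\mathcal U$ satisfies
$$f(U)-f^\star\ge\min(1,\rho/4)\,\frac{m}{4r}.$$
For fixed $\rho$, no algorithm with $r$ columns can improve the order in Theorem 1(b).

### C. Low-Rank Signals

Consider the model of [1], in which $x$ is the masked sum of a signal, noise and outliers. Suppose the signal lies in an $r_0$-dimensional subspace and has entries in $[-1,1]$.

John's theorem states that a centrally symmetric convex body of dimension $r_0$ lies between a centered ellipsoid and its dilation by $\sqrt{r_0}$. Apply it to the section of the cube by the signal subspace. Every signal can then be written as $Vy$, with a fixed $V\in\mathcal U_{r_0}$ and $\|y\|\le\sqrt{r_0}$.

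Run the algorithm with radius $\omega=\sqrt{r_0}$. By Theorem 1(b), its limiting loss exceeds that of an oracle knowing the clean signal by at most
$$(4r_0+5\rho\sqrt{r_0})\,m/r.$$
This holds for all masks and outliers allowed by (A-1).

### D. Exact Optimality with Sparse Masks and Adversarial Outliers

Let $\rho\le2$, and let $\Omega$ be a uniformly random set of $m\ge16$ coordinates. Fix signs $v_i$ and a sign $y(z)$, and call an observed entry *bad* if $v_iyx_i<2$. Suppose each sample has at most $m/8$ bad entries, and $\mathbb P(i\text{ is bad}\mid i\in\Omega)\le1/8$ for each $i$. This covers rank-one signals with entries of magnitude at least 3, noise of magnitude at most 1, and arbitrary outliers within these budgets.

For the pair $(v,y)$, we have $\psi_i^\star a_i^\star=\rho$ on good entries and $\psi_i^\star a_i^\star\ge-\rho$ on bad ones. Hence $D_i\ge0$ and $\Lambda\ge0$. After the isometric change of variables $\theta_i\mapsto v_i\theta_i$, $\varphi\mapsto y\varphi$,
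$$\mathcal Q=\tfrac12\mathbb E\sum_{i\in\Omega}\psi_i^\star a_i^\star(\theta_i-\varphi)^2\ge\frac\rho2\mathbb E\sum_{i\in\Omega}(\theta_i-\varphi)^2-\frac\rho4\|(\theta,\varphi)\|_\circ^2.$$

If $\theta$ has mean zero, then $\mathbb E(\sum_{i\in\Omega}\theta_i)^2\le(m/n)\|\theta\|^2$. Separating means and applying Cauchy–Schwarz gives
$$\mathbb E\sum_{i\in\Omega}(\theta_i-\varphi)^2\ge(1-m^{-1/2})\|(\theta,\varphi)\|_\circ^2$$
on the orthogonal complement of the constant element $(\mathbf 1,1)$. Thus $\mathcal Q\ge\frac\rho8\|\cdot\|_\circ^2$ on that complement, and adding a multiple of $(\mathbf 1,1)$ does not change $\mathcal Q$.

By Proposition 1 the pair is optimal, and $\sigma_r\ge(r-1)\rho/8$. For $\rho=2$, Theorem 1(c) applies to every $r\ge105$, however large $n$ is.

## VI. Conclusions

With restarts and rank-one corrections, PETRELS-ADMM approaches stationary points within the sharp order $m/r$ of the global minimum. Under a margin condition it reaches that minimum exactly.

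Theorem 1 concerns the corrected algorithm. For the original one, Corollary 1 applies whenever it converges to a local minimizer of (1). As in [2], convergence is to a set, and we do not claim convergence to a single matrix. The powers of $n$ and $\varepsilon$ in the rate have not been optimized.

## VII. Appendix

### A. Technical Propositions

The function $h$ is convex and $h'$ is 2-Lipschitz. Its formula also gives $h'^2\le4h$. Hence
$$h(e)-h'(e)a\le h(e-a)\le h(e)-h'(e)a+a^2,\qquad|h'|\le\min(\rho,1+h).\tag{7}$$

**Proposition 2.** *(i) $G(U)\in\partial f(U)$ for all $U$, and $f-\|\cdot\|^2$ is concave. For $U\in\mathcal U$, the following also hold.*

*(ii) $0\le f(U)-f^\star\le\rho m$.*

*(iii) $\sum_{i\in\Omega}\psi_ia_i\ge0$ and $\|B(z)\|_{\rm op}\le L$.*

*(iv) $2\lambda_{\min}(S(U))\le\min\{(4+5\rho)m,\ 9m+5f(U)\}/r$.*

*(v) $\chi$ is continuous, and $\chi(U)=0$ implies that $U$ is stationary.*

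*Proof.* (i) Use $w(U,z)$ as a candidate at $U'$ and apply (7). This gives (2), so $f-\|\cdot\|^2$ has a touching affine majorant at every point.

(ii) Taking $w=0$ gives $f(U)\le f(0)$. Predictions have magnitude at most one and $h$ is $\rho$-Lipschitz, so $f^\star\ge f(0)-\rho m$.

(iii) The sum is the derivative of $\mathcal L(U,(1-\tau)w,z)$ at $\tau=0$, which is nonnegative by optimality. Thus $H\ge\varepsilon|\Omega|$. Also
$$\operatorname{tr}S_i\le2+\tfrac52|\psi_i|,\tag{8}$$
because $I-u_iu_i^T$ and $I-ww^T$ are contractions. It follows that $\|B(z)\|_{\rm op}\le\rho^2/(4\varepsilon)+2+3\rho\le L$.

(iv) Combine $\lambda_{\min}(S)\le\operatorname{tr}S/r$ with (7) and (8).

(v) The function $\chi$ is an infimum of $\sqrt5$-Lipschitz functions. Suppose $\chi(U)=0$, and take minimizing measures $\mu_l$. Since $\|G\|\le\rho\sqrt n$, we may assume $\int G\,d\mu_l\to\bar G$. Then $U=\Pi(U-\bar G)$. Average (2) over base points drawn from $\mu_l$. As $f$ is Lipschitz and $\mu_l$ concentrates at $U$, the limit gives $\bar G\in\partial f(U)$. □

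**Proposition 3.** *Each $T_\theta$ preserves the unit ball. Let $u,w$ be any points of that ball and $x\in\mathbb R$. Put $a=u^Tw$ and $\psi=h'(x-a)$, and form $S_0$ from these as in (4). For all real $\theta,\varphi$, with $\xi=\theta^2+\varphi^2$,*
$$\frac12\sum_\pm h\big(x-T_{\pm\theta}(u)^TT_{\pm\varphi}(w)\big)\le h(x-a)-\psi\theta\varphi+\Big(\frac{\psi a}2+g^TS_0g\Big)\xi+(1+\rho)\xi^2.\tag{9}$$

*Proof.* Let $\alpha=g^Tu$ and $\beta=g^Tw$. The first claim follows from
$$\|(1-\theta\alpha)u+\theta g\|^2\le(1-\theta\alpha)^2+2\theta\alpha(1-\theta\alpha)+\theta^2=1+\theta^2(1-\alpha^2).$$

The two inner products in (9) equal $\nu(a+\theta\varphi\kappa\pm A)$, where
$$\kappa=(g-\alpha u)^T(g-\beta w)=1-\alpha^2-\beta^2+a\alpha\beta,\qquad A=\theta(\beta-a\alpha)+\varphi(\alpha-a\beta),$$
and $\nu$ is the reciprocal of the product of the denominators. We have $|\kappa|\le1$, since both of its factors have norm at most one.

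Put $\xi'=\theta^2(1-\alpha^2)+\varphi^2(1-\beta^2)\le\xi$. Then
$$1-\frac{\xi'}2\le\frac1{1+\xi'/2}\le\nu\le(1+\xi')^{-1/2}\le1-\frac{\xi'}2+\frac{3\xi'^2}8.$$
The mean displacement $E=\nu\theta\varphi\kappa-(1-\nu)a$ therefore satisfies
$$|E|\le\xi,\qquad|E-(\theta\varphi\kappa-a\xi'/2)|\le\xi^2.$$
Since $|\kappa-1|\le\frac32(\alpha^2+\beta^2)$ and $\xi-\xi'\le\xi(\alpha^2+\beta^2)$, we get
$$|E-(\theta\varphi-a\xi/2)|\le\tfrac54\xi(\alpha^2+\beta^2)+\xi^2.$$
The mean squared displacement is
$$E^2+\nu^2A^2\le\xi^2+\xi\big[(\beta-a\alpha)^2+(\alpha-a\beta)^2\big].$$
Substituting the last two bounds into the upper bound in (7) proves (9). □

### B. Proof of Lemma 1

*Stage I: Descent.* Put
$$X_j=U_j-U_0,\quad\widehat G_l=-\psi_lw_l^T,\quad E_l=\widehat G_l-G(U_{l-1}),\quad Z_j=\sum_{l\le j}E_l,$$
where $\psi_l$ denotes the vector $\psi$ of sample $l$. The $E_l$ are martingale differences, and $\mathbb E\|Z_j\|^2\le j\rho^2m$.

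Optimality of $s_l$ gives $P_l(x_l-U_{l-1}w_l-s_l)=\psi_l/2$. Up to a constant, the objective in (3) is thus
$$\Phi_j(U)=12N\|U-U_0\|^2+\sum_{l\le j}\Big[\langle\widehat G_l,U-U_{l-1}\rangle+\|P_l(U-U_{l-1})w_l\|^2\Big].$$
We have $\Phi_j(U_j)\le\Phi_j(U_{j-1})=\Phi_{j-1}(U_{j-1})\le\dots\le0$. Summing (2) over the base points $U_0,\dots,U_{j-1}$ now gives
$$jf(U_j)\le\sum_{l<j}f(U_l)-(12N-2j)\|X_j\|^2+2\sum_{l<j}\|X_l\|^2-\langle Z_j,X_j\rangle+\sum_{l\le j}\langle E_l,X_{l-1}\rangle.$$
The last sum has mean zero, and $|\langle Z_j,X_j\rangle|\le3N\|X_j\|^2+\|Z_j\|^2/(12N)$.

Write $F_j=\mathbb Ef(U_j)-f(U_0)$, $\bar F_j=j^{-1}\sum_{l=0}^{j-1}F_l$ and $A_j=\mathbb E\|X_j\|^2$. Then
$$F_j-\bar F_j\le\frac{-7NA_j+2\sum_{l<j}A_l}{j}+\frac{\rho^2m}{12N}.\tag{10}$$
We have $\bar F_1=0$ and $\bar F_{j+1}-\bar F_j=(F_j-\bar F_j)/(j+1)$. Sum these increments, using $\sum_{j>l}1/(j(j+1))=1/(l+1)$. For $T\le N$, this yields
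$$\bar F_T\le-5\sum_{j<T}\frac{A_j}{j+1}+\frac{\rho^2m\log T}{12N}.$$
Adding (10) at $j=T$ gives
$$F_T\le-\frac3T\sum_{j<T}A_j-7A_T+\frac{\rho^2m(1+\log T)}{12N}.\tag{11}$$
This proves the first claim and shows that $F_N\le-3\mathbb E\delta^2+\zeta$.

*Stage II: Stationarity.* Let $\bar G=N^{-1}\sum_{l=0}^{N-1}G(U_l)$. Optimality and differentiation of $\Phi_N$ give
$$U_N=\Pi\big(U_N-N^{-1}\nabla\Phi_N(U_N)\big),\qquad\|N^{-1}\nabla\Phi_N(U_N)-\bar G\|\le28\delta+\|Z_N\|/N.$$
Since $\Pi$ is nonexpansive, $\|U_0-\Pi(U_0-\bar G)\|\le30\delta+\|Z_N\|/N$. Taking $\mu$ uniform on $U_0,\dots,U_{N-1}$, we obtain
$$\chi(U_0)^2\le1801\,\mathbb E\delta^2+2\rho^2m/N.$$
Together with (11), this proves the second claim.

*Stage III: Movement within the round.* Strong convexity gives
$$12N\|U_j-U_{j-1}\|^2\le\Phi_{j-1}(U_j)-\Phi_{j-1}(U_{j-1})\le-\langle\widehat G_j,U_j-U_{j-1}\rangle.$$
Each step therefore has length at most $\beta/N$, where $\beta=\rho\sqrt n/12$. If $\|X_j\|=D$, at least $DN/(2\beta)$ indices $l\le j$ have $\|X_l\|\ge D/2$. Hence $\delta^2\ge D^3/(8\beta)$. □

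### C. Proof of Lemma 2

Completing the square shows that
$$\theta^TB(z)\theta=\max_{\varphi\in\mathbb R}\Big\{\varphi\,\psi^T\theta-\sum_{i\in\Omega}d_i(\theta_i^2+\varphi^2)-\varepsilon|\Omega|\varphi^2\Big\},\tag{12}$$
with maximizer $\varphi=\psi^T\theta/(2H)$.

To prove (5), take $\theta=\tau v$ and this $\varphi$. Then
$$|\varphi|\le\frac{\tau\rho}{2\varepsilon}\cdot\frac1{|\Omega|}\sum_{i\in\Omega}|v(i)|.$$
Jensen's inequality and $\sum_iv(i)^4\le1$ give
$$(1+\rho)\sum_{i\in\Omega}(\theta_i^2+\varphi^2)^2\le2(1+\rho)\big(1+(\rho/2\varepsilon)^4\big)\tau^4\le K\tau^4.$$
Use $T_{\pm\varphi}(w)$ as a feasible coefficient at $U^\pm$, and sum (9) over $i\in\Omega$. By (12), the average of the two losses is at most $\ell(U,z)-\tau^2v^TB(z)v+K\tau^4$. Taking expectations proves (5).

To prove (6), take an optimal pair $(V,y)$. Append one coordinate that brings every row of $V$ to norm one and is zero in $y$. Append another that brings $y$ to norm one and is zero in $V$. The products $a_i^\star=v_i^Ty$ do not change.

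For each column $l$, insert $\theta=Ve_l$ and $\varphi=y^Te_l$ into (12). Summing over $l$ gives
$$\begin{aligned}\operatorname{tr}(V^TB(z)V)&\ge\sum_{i\in\Omega}\psi_ia_i^\star-2\sum_{i\in\Omega}d_i-\varepsilon|\Omega|\\&=\sum_{i\in\Omega}\psi_i(a_i^\star-a_i)-2\sum_{i\in\Omega}g^TS_ig-\varepsilon|\Omega|.\end{aligned}$$
By convexity of $h$, the first sum in the last line is at least $\ell(U,z)-\mathcal L(V,y,z)$. Take expectations and use $\|V\|^2=n$. □

### D. Proof of Lemma 3

*Stage I: Finding the direction.* Condition on the first batch. Let $\lambda=\lambda_{\max}(B)$ and $q=v^TBv$. We claim that
$$\lambda_+\le16\,\mathbb Eq_++L(19+\log n)/\sqrt b.\tag{13}$$
We may assume $\lambda>0$. Let $e$ be a corresponding unit eigenvector, and put
$$W=(I+\eta B(z_b))\cdots(I+\eta B(z_1)),\qquad Y=e^TWv_0.$$
Each factor is invertible because $\eta L\le1/2$.

The variable $e^Tv_0$ has second moment $1/n$ and fourth moment at most $3/n^2$. By Hölder's inequality, $\mathbb E|e^Tv_0|\ge(3n)^{-1/2}$. Conditioning on $v_0$ therefore gives
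$$\mathbb E|Y|\ge(1+\eta\lambda)^b/\sqrt{3n}.$$
Independence of the factors gives
$$\mathbb EY^2=\frac{\mathbb E\|W^Te\|^2}{n}\le\frac{(1+2\eta\lambda+\eta^2L^2)^b}{n}\le\frac{\exp(1/4)\,(1+\eta\lambda)^{2b}}{n}.$$
The Paley–Zygmund inequality shows that $|Y|\ge\frac12\mathbb E|Y|$ with probability at least $\exp(-1/4)/12>1/16$. On this event,
$$\log\|Wv_0\|^2\ge2b\eta\lambda-\tfrac14-\log(12n).$$

Let $\bar q=b^{-1}\sum_jv_{j-1}^TB(z_j)v_{j-1}$. On every outcome,
$$\log\|Wv_0\|^2=\sum_j\log\|(I+\eta B(z_j))v_{j-1}\|^2\le2b\eta\bar q+\tfrac14.$$
Consequently, $16\,\mathbb E\bar q_+\ge\lambda-L\log(20n)/\sqrt b$.

The difference $\bar q-b^{-1}\sum_jv_{j-1}^TBv_{j-1}$ is an average of martingale differences, with second moment at most $L^2/b$. Since the retained index is uniform, $\mathbb Eq_+\ge\mathbb E\bar q_+-L/\sqrt b$. This proves (13).

*Stage II: Estimating $g$.* We have $g^TSg\le\lambda_{\min}(S)+2\|\widehat S-S\|$. By (8), $\mathbb E\|\widehat S-S\|\le Ln/\sqrt b$. Combining (6) and (13), and averaging over the first batch, gives
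$$\Gamma(U,\varepsilon)/n\le16\,\mathbb Eq_++L(23+\log n)/\sqrt b.$$
Thus
$$\mathbb Eq_+^2\ge\frac{\Gamma(U,\varepsilon)^2}{512n^2}-\frac{CnL^2}{b}.\tag{14}$$

*Stage III: Taking the step.* By (5), the change in $f$, averaged over the sign, is at most
$$\frac{\widehat q_+^{\,2}-2\widehat q_+q}{4K}\le\frac{(\widehat q-q)^2-q_+^2}{4K}.$$
The inequality follows by considering $\widehat q>0$ and $\widehat q\le0$ separately. The third batch is fresh, so $\mathbb E(\widehat q-q)^2\le L^2/b$. Now use (14), $L^2/K\le5$, and the definition of $K$. □

### E. Proofs of Proposition 1 and Lemma 4

Suppose $(V,y)$ is optimal. Shrinking row $i$ cannot lower the loss, which gives $D_i\ge0$. Since $y(z)$ is almost surely a minimizer, shrinking it gives $\Lambda\ge0$.

Append a zero coordinate to $V$ and $y$, and let $g$ be the new coordinate vector. Then $g^TS_0g=0$ in Proposition 3. For bounded $\varphi$, apply (9) with $(\tau\theta_i,\tau\varphi)$, sum over $\Omega$ and take expectations:
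$$f^\star\le f^\star+\tau^2\mathcal Q(\theta,\varphi)+O(\tau^4).$$
Hence $\mathcal Q(\theta,\varphi)\ge0$. Continuity extends this to square-integrable $\varphi$.

Conversely, suppose the three sign conditions hold. Let $U\in\mathcal U_d$ for any $d$, and let $w=w(U,z)$. By convexity of $h$ and the norm constraints,
$$\begin{aligned}f(U)-\mathbb E\mathcal L(V,y,z)&\ge\mathbb E\sum_{i\in\Omega}\psi_i^\star(a_i^\star-a_i)\\&\ge\tfrac12\sum_iD_i\|u_i\|^2+\tfrac12\mathbb E\Lambda\|w\|^2-\mathbb E\sum_{i\in\Omega}\psi_i^\star a_i\\&=\sum_{l=1}^d\mathcal Q(Ug_l,w^Tg_l)\ \ge0\end{aligned}\tag{15}$$
for any orthonormal basis $g_1,\dots,g_d$. This proves Proposition 1.

For Lemma 4, take $d=r$ and put $M=\mathbb E\sum_{i\in\Omega}(u_iu_i^T+ww^T)$. For $|a|\le1$,
$$(\beta-a\alpha)^2+(\alpha-a\beta)^2\le4(\alpha^2+\beta^2).$$
It follows that $S(U)\preceq(4+5\rho/4)M$. If $M$ is singular, the lemma follows at once.

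Otherwise, choose the $g_l$ to be eigenvectors of $M$, with eigenvalues $\mu_l>0$. The elements $\mu_l^{-1/2}(Ug_l,w^Tg_l)$ are orthonormal for $\|\cdot\|_\circ$. Since $\mathcal Q\ge0$, (15) gives $f(U)-f^\star\ge\sigma_r\lambda_{\min}(M)$. Therefore
$$2\lambda_{\min}(S(U))\le\frac{8+5\rho/2}{\sigma_r}\big(f(U)-f^\star\big)\le\tfrac12\big(f(U)-f^\star\big).\qquad\square$$

### F. Proof of Theorem 1

Let $\mathcal F_k$ be the history before round $k$. Let $\delta_k$ be as in Lemma 1 for a tracking round, and zero for a correction round. Put $\zeta_k=Cn\log N_k/N_k$. The choice of $N_k$ gives $\sum_k\zeta_k\le Cn$ and $\zeta_k\le Cn/k$.

Since $\mathbb P(J=j)\ge\varepsilon_j/4$ for $j\ge1$, Lemmas 1 and 3 yield
$$\begin{aligned}\mathbb E[f(U^{(k+1)})\mid\mathcal F_k]\le{}&f(U^{(k)})-\mathbb E[\delta_k^2\mid\mathcal F_k]-c\chi(U^{(k)})^2\\&-\frac c{n^2}\sum_{j\ge1}\varepsilon_j^5\,\Gamma(U^{(k)},\varepsilon_j)^2+\zeta_k.\end{aligned}\tag{16}$$
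Thus $f(U^{(k)})-f^\star+\sum_{l\ge k}\zeta_l$ is a nonnegative supermartingale and converges almost surely.

By Proposition 2(ii), the expectations of the subtracted terms in (16) sum to at most $Cn$. Hence, almost surely,
$$\delta_k\to0,\qquad\chi(U^{(k)})\to0,\qquad\Gamma(U^{(k)},\varepsilon_j)\to0\ \text{ for every }j.$$

*Part (a).* By Lemma 1, the movement within tracking rounds tends to zero. Correction rounds contain no iterates other than their endpoints. So $(U_t)$ and $(U^{(k)})$ have the same limit points and the same limiting loss. Proposition 2(v) shows that these points are stationary.

*Parts (b) and (c).* For every $j$,
$$f_\infty-f^\star\le2\liminf_k\lambda_{\min}(S(U^{(k)}))+\varepsilon_jm.$$
Let $j\to\infty$ and use Proposition 2(iv) to obtain (b). Under the hypothesis of (c), Lemma 4 then gives $f_\infty-f^\star\le\frac12(f_\infty-f^\star)$, so $f_\infty=f^\star$.

*Part (d).* Choose $j$ with $\varepsilon/2<\varepsilon_j\le\varepsilon$. By Proposition 2(iv) or Lemma 4,
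$$\Gamma(U,\varepsilon_j)\ge\tfrac12\big(f(U)-f^\star-\Delta-2\varepsilon m\big)_+.$$
Put $a_k=\mathbb Ef(U^{(k)})-f^\star-\Delta-2\varepsilon m$, so that $a_k\le\rho m$. By (16) and Jensen's inequality,
$$a_{k+1}\le a_k-A(a_k)_+^2+C_1n/k,\qquad A=c\varepsilon^5/n^2,$$
where $C_1$ depends only on $\rho$. Decrease $c$ so that $4A\rho m\le1$, and set $Y^2=(C_1n+\rho m)/A$.

We show by induction that $a_k\le Y/\sqrt k$. This holds for $k=1$ because $Y\ge\rho m$. The induction step is immediate if $Y/\sqrt{k+1}\ge\rho m$. Otherwise $Y/\sqrt k\le2\rho m\le1/(2A)$. The map $a\mapsto a-Aa_+^2$ is increasing up to $1/(2A)$, so
$$a_{k+1}\le\frac Y{\sqrt k}-\frac{\rho m}k\le\frac Y{\sqrt k}-\frac Y{2k^{3/2}}\le\frac Y{\sqrt{k+1}}.$$

Suppose sample $t$ belongs to round $k$. Then $k\le t\le Ck^2\log^3(k+2)$, so $k^{-1/2}\le CR_t$. Lemmas 1 and 3 also give $\mathbb Ef(U_t)\le\mathbb Ef(U^{(k)})+\zeta_k$. Since $Y\le Cn^{3/2}\varepsilon^{-5/2}$, the first bound in (d) follows.

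Finally, (16) gives $\sum_{l\le k}\mathbb E\chi(U^{(l)})^2\le Cn$. Some $l\le k$ therefore has $\mathbb E\chi(U^{(l)})\le C\sqrt{n/k}$, which proves the second bound. □

## References

[1] L. T. Thanh, N. V. Dung, N. L. Trung, and K. Abed-Meraim, "Robust subspace tracking with missing data and outliers: Novel algorithm and performance guarantee," technical report, July 2020.

[2] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *Journal of Machine Learning Research*, vol. 11, pp. 19–60, 2010.

[3] J. Feng, H. Xu, and S. Yan, "Online robust PCA via stochastic optimization," in *NIPS*, 2013.

[4] J. Shen, H. Xu, and P. Li, "Online optimization for max-norm regularization," *Machine Learning*, vol. 106, pp. 419–457, 2017.

[5] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652.

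[6] M. Mardani, G. Mateos, and G. B. Giannakis, "Subspace learning and imputation for streaming big data matrices and tensors," *IEEE Transactions on Signal Processing*, vol. 63, pp. 2663–2677, 2015.

[7] P. Narayanamurthy, V. Daneshpajooh, and N. Vaswani, "Provable subspace tracking from missing data and matrix completion," arXiv:1810.03051.

[8] A. Montanari, "A Grothendieck-type inequality for local maxima," arXiv:1603.04064.

[9] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," arXiv:1703.08729.

[10] "The Grothendieck landscape for a class of SDPs," arXiv:2612.40367.

[11] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM Journal on Optimization*, vol. 20, 2010.

[12] S. Ling, "Local geometry determines global landscape in low-rank factorization for synchronization," preprint, 2023.

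[13] F. Rakoto Endor and I. Waldspurger, "Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs," preprint, 2024.

[14] R. Y. Zhang, "Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization," arXiv:2207.01789.

[15] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," in *COLT*, 2005.

[16] Z. Allen-Zhu, "Natasha 2: Faster non-convex optimization than SGD," in *NeurIPS*, 2018.

[17] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," in *COLT*, 2016.
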